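\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\LCS}{\operatorname{LCS}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sR}{\mathsf{R}}

\begin{document}
\title{List Reconstruction from a Linear Number of Binary Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of reads needed to reconstruct a codeword up to a list of size $m-1$ is governed by the largest intersection of $m$ error balls. Vu, Wang and Vu recently found the exponential rate of this intersection for three Hamming balls whose radius and center distance are linear in the length $n$. We study the same question for the binary deletion channel and any number $m\ge2$ of balls, with radius $r=\alpha n$ and pairwise Levenshtein distance at least $k=\beta n$. For $0<\beta\le 1/(3m-1)$ and every radius, we determine the largest intersection up to a factor $(6r)^{O(m)}$. Its rate is an explicit one-dimensional infimum, and a single choice of centers attains it for all radii. The upper bound holds for every $\beta$. In the stated range of $\beta$, one more candidate in the list saves an exponential factor of reads when $\beta<\alpha<1/3+2\beta/15$. For larger $\alpha$, the $m$ balls can share a polynomial fraction of all words of length $n-r$.
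\end{abstract}

\section{Introduction}
Let $\Sigma=\{0,1\}$. The deletion ball $D_r(x)$ of a word $x\in\Sigma^n$ is the set of its subsequences of length $n-r$. The Levenshtein distance of $x,y\in\Sigma^n$ is $d_L(x,y)=n-\LCS(x,y)$, where $\LCS$ denotes the length of a longest common subsequence. We study the quantity
\begin{equation*}
N_r^{(n)}(m,k)=\max_{\substack{x_1,\ldots,x_m\in\Sigma^n\\ d_L(x_i,x_j)\ge k,\ i\ne j}}
\left|\bigcap_{i=1}^m D_r(x_i)\right|,
\end{equation*}
which is taken to be $0$ if no such centers exist.

This quantity comes from Levenshtein's sequence reconstruction problem~\cite{lev1,lev2}. Suppose that a word of a $(k-1)$-deletion-correcting code is read several times, with $r$ deletions in each read. Then $N_r^{(n)}(m,k)+1$ is the least number of distinct reads that leaves at most $m-1$ candidates for every such code. For substitution errors, the list version of the problem was studied by Yaakobi and Bruck~\cite{yb} and by Junnila, Laihonen and Lehtil\"a~\cite{jll}. Vu, Wang and Vu~\cite{vwv} considered the linear regime $r=\alpha n$, $k=\beta n$. They gave a variational formula for the rate of three Hamming balls and observed numerically that it is smaller than the rate of two. For deletions, the type counting behind their formula is not available, since the size of even one ball depends on the order of the symbols in its center.

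Most work on deletions concerns $m=2$. Levenshtein~\cite{lev2} found the exact value for $k=1$, and Gabrys and Yaakobi~\cite{gy} found it for $k=2$. For general $k\le r$, Pham, Goyal and Kiah~\cite{pgk} proved
\begin{equation}\label{eq:pgk}
\binom{2k}{k}D(n-4k+2,r-k)\le N_r^{(n)}(2,k)\le\binom{2k}{k}\frac{n^{r-k}}{(r-k)!},
\end{equation}
where the lower bound requires $n\ge4k-2$ and $D(n,r)=\sum_{i\le r}\binom{n-r}{i}$ is the largest size of one ball~\cite{hr}. These bounds agree asymptotically for fixed $r$ and $k$, but they differ by an exponential factor in the linear regime with $\alpha>\beta$. See~\cite{sg1,sg2,sgconj} for more recent work on two balls.

Less is known for $m\ge3$. Abu-Sini and Yaakobi~\cite{ay} studied intersections of several insertion or deletion balls, and Zhu~\cite{zhu} determined $N_r^{(n)}(m,1)$ for $n\ge r+m-1$. Zhu also asked for the maximum under a distance constraint~\cite[Question~2]{zhu}. We know of no earlier result that gives the rate for $m\ge3$ when the distance is linear in $n$.

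In this paper, we answer the binary case of this question up to a polynomial factor, for every radius and every distance $k\le n/(3m-1)$. For these distances and $1\le k\le r\le n$, Theorem~\ref{thm:main} states that
\begin{equation*}
(6r)^{-8m}\,e^{nf_m(\alpha,\beta)}\le N_r^{(n)}(m,k)\le\tfrac53\,e^{nf_m(\alpha,\beta)},
\end{equation*}
where $\alpha=r/n$, $\beta=k/n$, and $f_m$ is the explicit function in~\eqref{eq:rate}. The range is $\beta\le1/5$ for unique reconstruction and $\beta\le1/8$ for list size two. The upper bound also holds for all larger $\beta$, where we do not claim that it is tight.

Our upper bound splits the common subsequences according to their first symbol. This recursion is standard~\cite{lev2,gy,pgk}, and we equip it with Chernoff-type weights for the length, the deletions and the pairwise distances. Bounding each step by its worst case does not give the right rate, because a step that is best for the centers forces a worse step soon afterwards. The main new ingredient is a potential that accounts exactly for this loss and depends only on the first two symbols of each center. For the lower bound, we start from the pattern of Pham et al.~\cite{pgk}, who place runs of length two against an alternating word and bound the distance by counting runs. We give each center its own block of such runs, in analogy with the disjoint supports used for Hamming balls in~\cite{jll}. We then count a larger family of common subsequences, in which a run of length two may be skipped entirely.

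The formula also shows when a list helps. Assume that $0<\beta\le1/(3m-1)$. We prove that $m+1$ balls have an exponentially smaller maximum intersection than $m$ balls whenever $\beta<\alpha<1/3+2\beta/15$. From this threshold on, the rate of $m$ balls takes the trivial value $(1-\alpha)\log2$. Finally, let $r=k+C$ with $C$ fixed and $0<\beta\le1/8$. Then list size two requires $\Theta(n^{3C})$ reads, whereas unique reconstruction requires exponentially many.

\section{Problem Setup and Extremal Configuration}
Throughout, $m\ge2$ and logarithms are natural. If $r<k$, any two of the balls are disjoint, so we assume $1\le k\le r\le n$. For words of arbitrary lengths we use the metric
\begin{equation*}
d(x,y)=|x|+|y|-2\LCS(x,y),
\end{equation*}
which is the least number of insertions and deletions that turn $x$ into $y$. Thus $d=2d_L$ on $\Sigma^n$.

We first define the rate function. For $0\le\xi\le1$, put $p=1/(1+\xi^m)$, and let $\sigma=\sigma_m(\xi)$ be the unique positive solution of
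\begin{equation}\label{eq:sigma}
p\sigma+p^2\xi^{m-2}\sigma+p(1-p)\xi^{m-2}\sigma^2=1,
\end{equation}
with the convention $0^0=1$. The function $\sigma_m$ is continuous on $[0,1]$, and $\sigma_m(1)=1$. We set
\begin{equation}\label{eq:rate}
f_m(\alpha,\beta)=\inf_{0<\xi\le1}\Big\{(1-\alpha)\log(1+\xi^m)-m(\alpha-\beta)\log\xi-m\beta\log\sigma_m(\xi)\Big\}.
\end{equation}

We next describe the centers that attain this rate. Suppose that $n\ge(3m-1)k$, and put $u_i=3(i-1)k$ for $1\le i\le m$. Let $x_i^\star\in\Sigma^n$ be the word that begins with $0$ and has $n-k$ runs, where the runs numbered $u_i+1,\ldots,u_i+k$ have length two and all other runs have length one. This is possible because $u_m+k\le n-k$. We call a run of length two a \emph{double run}, and we write
\begin{equation*}
I_r=|D_r(x_1^\star)\cap\cdots\cap D_r(x_m^\star)|.
\end{equation*}

\begin{lemma}[Distance of the centers]\label{lem:dist}
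For $i\ne j$ we have $d_L(x_i^\star,x_j^\star)\ge k$. Hence $N_r^{(n)}(m,k)\ge I_r$.
\end{lemma}

\begin{proof}
Let $i<j$, and write $x_i^\star=yy'$ with $|y|=u_i+2k$. Cutting an optimal alignment after $y$ gives a factorization $x_j^\star=zz'$ with $d(x_i^\star,x_j^\star)=d(y,z)+d(y',z')$. If $|z|\ge|y|+k$, then both terms are at least $k$, by comparing lengths.

Otherwise $|z|<u_i+3k\le u_j$. In this case each of $y$ and $z'$ has $k$ pairs of equal adjacent symbols, while $z$ and $y'$ have none. One insertion or deletion changes the number of such pairs by at most one. So both terms are again at least $k$.
\end{proof}

\section{Weighted Counting of Common Subsequences}
In this section $\xi\in(0,1]$ is fixed, and $k$ is not restricted.

\subsection{Weights}
We give weight $p$ to each symbol of a common subsequence and weight $\xi$ to each symbol deleted from a center. When $s$ of the centers delete a symbol and the others do not, $s(m-s)$ pairwise distances may decrease. This motivates the definitions
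\begin{equation*}
\Lambda=\frac{\xi}{\sigma},\qquad Q(s)=\frac{s(m-s)}{m-1},\qquad w(s)=\xi^s\Lambda^{-Q(s)}
\end{equation*}
for integers $0\le s\le m$. Note that $Q(s)=Q(m-s)$, $0\le Q(s)\le s$, and $Q(s+1)\le Q(s)+1$. We also put
\begin{equation*}
\varepsilon=1-\sigma,\qquad \kappa=(1-p)\varepsilon,\qquad \delta=\frac{\kappa}{2-\kappa},
\end{equation*}
so that $2\delta=\kappa(1+\delta)$.

\begin{lemma}[Weight inequalities]\label{lem:weights}
We have $1/(1+\xi^{m-2})\le\sigma\le1$ and $\xi\le\Lambda\le1$. Moreover, for every integer $0\le s\le m$:
\begin{enumerate}
\item[(i)] $0\le\delta\le\kappa\le1/(4m)$ and $\delta s\le1-\xi^s$;
\item[(ii)] $w(s)\le1-\varepsilon s$;
\item[(iii)] if $s\le m/2$, then $p\,w(s)(1+\delta Q(s))+p\,w(m-s)(1-\delta Q(s))\le1+\delta Q(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\xi=e^{-\lambda}$. The left side of~\eqref{eq:sigma} increases with $\sigma$ and equals $p(1+\xi^{m-2})\ge1$ at $\sigma=1$. Hence $\sigma\le1$, and then~\eqref{eq:sigma} gives $\sigma\ge(1+\xi^m)/(1+\xi^{m-2})$. Therefore
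\begin{equation}\label{eq:eps}
\varepsilon\le\frac{\xi^{m-2}(1-\xi^2)}{1+\xi^{m-2}}\le\frac{\xi^{(m-2)/2}(1-\xi^2)}{2}\le\frac{1-\xi^m}{m}.
\end{equation}
The second step is the AM--GM inequality, and the third is $\sinh(m\lambda/2)\ge(m/2)\sinh\lambda$. Since $1-\xi^s$ is concave in $s$, it follows that $\varepsilon s\le1-\xi^s$ for $0\le s\le m$. The case $s=1$ gives $\sigma\ge\xi$, so $\xi\le\Lambda\le1$.

(i) We have $0\le\delta\le\kappa\le\varepsilon$, so $\delta s\le1-\xi^s$. As $1-p\le\xi^m$, inequality~\eqref{eq:eps} gives $m\kappa\le\xi^m(1-\xi^m)\le1/4$.

(ii) Put $\nu=\Lambda^{2/(m-1)}\le1$, so that $w(s)=\sigma^s\nu^{s(s-1)/2}$. With $y_s=\sigma\nu^s\in(0,1]$, we have
\begin{equation*}
w(s+2)-2w(s+1)+w(s)=w(s)\,(1-2y_s+\nu y_s^2).
\end{equation*}
The last factor is nondecreasing in $s$, because $y_s$ is nonincreasing in $s$ and $1-2y+\nu y^2$ is nonincreasing on $[0,1]$. Consider the sequence $w(s)-1+\varepsilon s$. Its first differences start at $0$, and they are first nonincreasing and then nondecreasing. So the sequence itself is first nonincreasing and then nondecreasing, and its maximum is at $s=0$ or $s=m$. Its values there are $0$ and $\xi^m-1+m\varepsilon$, and the latter is at most $0$ by~\eqref{eq:eps}.

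(iii) Write $Q=Q(s)$, and put
\begin{equation*}
V_s=p\,(w(s)+w(m-s)),\qquad \rho_s=\frac{\xi^{m-s}}{\xi^s+\xi^{m-s}}.
\end{equation*}
Since $p\,w(m-s)=\rho_sV_s$, the claim is equivalent to
\begin{equation}\label{eq:V}
V_s\left(1-\rho_s\frac{2\delta Q}{1+\delta Q}\right)\le1.
\end{equation}
Equality holds for $s=0$. It also holds for $s=1$, since $1-\kappa=p+(1-p)\sigma$ and so, by~\eqref{eq:sigma},
\begin{equation}\label{eq:V1}
V_1(1-\rho_1\kappa)=p\sigma+p\,\xi^{m-2}\sigma(1-\kappa)=1.
\end{equation}
Now let $2\le s\le m/2$, so that $1\le Q\le s$. Using $(m-2s)^2=m^2-4(m-1)Q$, we get
\begin{equation*}
\log V_s=\log\cosh\Big(\frac\lambda2\sqrt{m^2-4(m-1)Q}\Big)-\log\cosh\frac{m\lambda}{2}-Q\log\Lambda .
\end{equation*}
The function $x\mapsto\log\cosh\sqrt x$ is concave. Thus the right side is a concave function of $Q$ that vanishes at $Q=0$, which gives $V_s\le V_1^Q$. Next, $\xi^s+\xi^{m-s}\le\xi+\xi^{m-1}$, and $1+\delta\le2-\xi\le1/\xi$ by (i). Hence
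\begin{equation*}
\frac{\rho_s}{\rho_1}\ge\xi^{1-s}\ge(1+\delta)^{s-1}\ge\frac{1+\delta Q}{1+\delta}.
\end{equation*}
So the bracket in~\eqref{eq:V} is at most $1-Q\rho_1\kappa\le(1-\rho_1\kappa)^Q$. Together with $V_s\le V_1^Q$ and~\eqref{eq:V1}, this proves~\eqref{eq:V}.
\end{proof}

\subsection{A potential on the first two symbols}
For $\xi<1$, equation~\eqref{eq:V1} shows that $V_1>1$. Thus one step of the recursion can increase the total weight. We now define a potential that absorbs this increase.

Let $Y$ be an $m$-tuple of infinite words, each containing both symbols infinitely often. For $v\in\Sigma$ and $\bar v=1-v$, let $s_v$, $\ell_v$ and $t_v$ be the numbers of words of $Y$ that begin with $v$, with $vv$, and with $v\bar v\bar v$, respectively. Put $\ell=\ell_0+\ell_1$, and define
\begin{equation*}
\varphi(Y)=1+\delta\,(Q(s_0)-\ell).
\end{equation*}
This definition is symmetric in the two symbols, and $3/4\le\varphi(Y)\le5/4$ by Lemma~\ref{lem:weights}(i). Let $Y^v$ be the tuple obtained by removing from each word its prefix up to and including the first $v$.

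\begin{lemma}[One-step inequality]\label{lem:step}
For every such tuple $Y$,
\begin{equation}\label{eq:step}
p\,w(s_1)w(\ell_1)\,\varphi(Y^0)+p\,w(s_0)w(\ell_0)\,\varphi(Y^1)\le\varphi(Y).
\end{equation}
\end{lemma}

\begin{proof}
A word of $Y^0$ begins with $0$ exactly when the original word begins with $1^j00$ for some $j\ge0$. There are $\ell_0$ such words with $j=0$, there are $t_1$ with $j=1$, and there are at most $\ell_1$ with $j\ge2$. Their number therefore lies between $t_1$ and $t_1+\ell$, so the value of $Q$ at this number is at most $Q(t_1)+\ell$. Also, the words that begin with $011$ give $t_0\ge Q(t_0)$ words of $Y^0$ that begin with $11$. The same argument applies to $Y^1$. With $\theta=Q(t_1)-Q(t_0)$, we obtain
\begin{equation*}
\varphi(Y^0)\le1+\delta(\ell+\theta),\qquad \varphi(Y^1)\le1+\delta(\ell-\theta).
\end{equation*}
Hence the left side of~\eqref{eq:step} is at most $w(\ell_1)A_0+w(\ell_0)A_1$, where
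\begin{equation*}
A_0=p\,w(s_1)\,(1+\delta(\ell+\theta))>0,\qquad A_1=p\,w(s_0)\,(1+\delta(\ell-\theta))>0.
\end{equation*}

We first compare $A_0$ and $A_1$. Since $\theta\le t_1\le s_1$, Lemma~\ref{lem:weights}(i) gives
\begin{equation*}
\frac{A_0}{A_1}\le\xi^{s_1-s_0}\,\frac{1+\delta s_1}{1-\delta s_1}\le\frac{\xi^{s_1-s_0}}{(1-\delta s_1)^2}\le\xi^{-m}.
\end{equation*}
By symmetry, $A_1/A_0\le\xi^{-m}$. So each of $A_0$ and $A_1$ is at least $(1-p)(A_0+A_1)$, and Lemma~\ref{lem:weights}(ii) yields
\begin{equation}\label{eq:long}
w(\ell_1)A_0+w(\ell_0)A_1\le A_0+A_1-\varepsilon(\ell_1A_0+\ell_0A_1)\le(1-\kappa\ell)(A_0+A_1).
\end{equation}

We next bound $A_0+A_1$. By symmetry we may assume $s_1\le m/2$, and we write $Q=Q(s_1)=Q(s_0)$. Then $w(s_1)\ge w(s_0)$. Since $t_1\le s_1\le m/2$, we also have $\theta\le Q(t_1)\le Q\le(1+\delta\ell)Q$. Therefore
\begin{align}
A_0+A_1&=(1+\delta\ell)\,p\,(w(s_1)+w(s_0))+\delta\theta\,p\,(w(s_1)-w(s_0))\nonumber\\
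&\le(1+\delta\ell)\big[p\,w(s_1)(1+\delta Q)+p\,w(s_0)(1-\delta Q)\big]\le(1+\delta\ell)(1+\delta Q),\label{eq:sum}
\end{align}
where the last step is Lemma~\ref{lem:weights}(iii).

Finally, $(1-\kappa\ell)(1+\delta\ell)\le1-\delta\ell$. This is clear for $\ell=0$. For $\ell\ge1$ it is equivalent to $2\delta\le\kappa(1+\delta\ell)$, which follows from $2\delta=\kappa(1+\delta)$. Since $1-\kappa\ell>0$, we can combine~\eqref{eq:long} and~\eqref{eq:sum}. The left side of~\eqref{eq:step} is then at most $(1-\delta\ell)(1+\delta Q)\le\varphi(Y)$.
\end{proof}

\subsection{Bounding the intersection}
Let $X=(x_1,\ldots,x_m)$ be a tuple of finite words, not necessarily of the same length. Let $K_L(X)$ be the number of their common subsequences of length $L$, and put
\begin{equation*}
\Delta(X)=\frac1{m-1}\sum_{i<j}d(x_i,x_j).
\end{equation*}
Let $\widehat X$ be the tuple obtained by appending the infinite word $0101\cdots$ to each $x_i$.

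\begin{lemma}[Weighted count]\label{lem:upper}
For every $X$ and every $L\ge0$,
\begin{equation*}
G_L(X):=p^L\,\xi^{\sum_i(|x_i|-L)}K_L(X)\le\tfrac43\,\varphi(\widehat X)\,\Lambda^{\Delta(X)}.
\end{equation*}
\end{lemma}

\begin{proof}
We use induction on $L$. Since $\xi\le\Lambda\le1$ and $\Delta(X)\le\sum_i|x_i|$, we have $G_0(X)\le\Lambda^{\Delta(X)}$. As $\varphi\ge3/4$, this settles the case $L=0$.

Let $L\ge1$, and let $v$ be a symbol that occurs in every $x_i$. Write $x_i=\bar v^{\,c_i}\,v\,x_i^v$ and $X^v=(x_1^v,\ldots,x_m^v)$, and note that $\widehat{X^v}=(\widehat X)^v$. A word $vz$ is a subsequence of $x_i$ exactly when $z$ is a subsequence of $x_i^v$. So the common subsequences that begin with $v$ contribute $p\,\xi^{\sum_ic_i}G_{L-1}(X^v)$ to $G_L(X)$.

Aligning the removed prefixes shows that $d(x_i,x_j)\le|c_i-c_j|+d(x_i^v,x_j^v)$. For $h\ge1$, let $m_h$ be the number of indices $i$ with $c_i\ge h$. Then $\sum_ic_i=\sum_hm_h$ and $\sum_{i<j}|c_i-c_j|=\sum_hm_h(m-m_h)$. Hence $\Delta(X^v)\ge\Delta(X)-\sum_hQ(m_h)$, and
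\begin{equation*}
\xi^{\sum_ic_i}\Lambda^{\Delta(X^v)}\le\Lambda^{\Delta(X)}\prod_{h\ge1}w(m_h)\le\Lambda^{\Delta(X)}w(m_1)w(m_2),
\end{equation*}
because $w\le1$. Here $m_1=s_{\bar v}$ and $m_2=\ell_{\bar v}$, computed for the tuple $\widehat X$. By the induction hypothesis, the contribution of $v$ is at most
\begin{equation*}
\tfrac43\,\Lambda^{\Delta(X)}\,p\,w(s_{\bar v})\,w(\ell_{\bar v})\,\varphi\big((\widehat X)^v\big).
\end{equation*}
If $v$ is missing from some $x_i$, its contribution is $0$ and the same bound holds. Summing over $v\in\Sigma$ and applying Lemma~\ref{lem:step} completes the induction.
\end{proof}

\section{Entropy Rate for $m$ Balls}
We now show that the centers $x_1^\star,\ldots,x_m^\star$ meet this bound. In the first two subsections we assume $n\ge(3m-1)k$.

\subsection{Counting by profiles}
We encode a word $z_1\cdots z_L$ as a word over $\{\sC,\sR\}$. With $z_0=1$, the $j$-th letter is $\sR$ (repeat) if $z_j=z_{j-1}$, and $\sC$ (change) otherwise. This encoding is a bijection. The \emph{span} of a word over $\{\sC,\sR\}$ is its number of letters $\sC$ plus twice its number of letters $\sR$.

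Extend $x_i^\star$ by infinitely many runs of length one, and embed $z$ greedily from the left. The pointer starts on an imaginary run number $0$ that consists of a single $1$. A letter $\sC$ moves the pointer to the first symbol of the next run. A letter $\sR$ read at the first symbol of a double run moves the pointer to the second symbol of that run, and we call this a \emph{saving}. Any other letter $\sR$ moves the pointer to the first symbol of the run after the next. The number of the current run is thus the span read so far minus twice the number of savings. Consequently, $z$ is a subsequence of $x_i^\star$ if and only if
\begin{equation}\label{eq:embed}
\text{span}-2\cdot(\text{number of savings in }x_i^\star)\le n-k.
\end{equation}

\begin{lemma}[Profile count]\label{lem:count}
Let $a,b,c,g,h$ be nonnegative integers with
\begin{equation*}
a+b+2c=k-1,\qquad g+2h=n-k-m(k-1)-2(m-1)(b+c),
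\end{equation*}
and let $r=k+h+(m-2)b+(2m-2)c$. Then
\begin{equation*}
I_r\ge\binom{a+b+c}{a,\,b,\,c}^{m}\binom{g+h}{h}.
\end{equation*}
\end{lemma}

\begin{proof}
A \emph{block} is a concatenation, in any order, of $a$ pieces $\sC$, $b$ pieces $\sR\sC$ and $c$ pieces $\sR\sR$. Its span is $Z=k-1+2(b+c)\le3(k-1)$. The three pieces form a prefix code, so different orders give different blocks. Choose $m$ blocks, and choose a \emph{free word} with $g$ letters $\sC$ and $h$ letters $\sR$. The number of choices is the claimed bound.

We merge these words as follows. For $i=1,\ldots,m$, we copy letters from the free word until the span of the word built so far exceeds $u_i$, and then we append block $i$. At the end we copy the rest of the free word. The total span is $g+2h+mZ=n-k+2(b+c)$. The free word does not run out too early, because together with the first $i-1$ blocks it has span
\begin{equation*}
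n-2k+1-(m-i)Z\ge3(m-1)k+1-3(m-i)k=u_i+1.
\end{equation*}
By induction on $i$, block $i$ is appended at the first moment when the span exceeds $u_i$, and the span is then $u_i+1$ or $u_i+2$. Indeed, after block $i$ the span is at most $u_i+2+Z<u_i+3k$. All blocks have the same length, so the merging can be undone, and distinct choices give distinct words. The length of each merged word is its span minus its number of letters $\sR$, namely
\begin{equation*}
n-k+2(b+c)-h-m(b+2c)=n-r.
\end{equation*}

It remains to check~\eqref{eq:embed} for each $i$. No saving in $x_i^\star$ occurs before block $i$. So this block starts with the pointer at the first symbol of run $u_i+1$ or run $u_i+2$. From the first symbol of a double run, the pieces $\sC$, $\sR\sC$, $\sR\sR$ advance the pointer by $1,1,2$ runs and make $0,1,1$ savings, respectively. Each of them ends at the first symbol of a run. Since $a+b+2c=k-1$, every piece starts in a run numbered at most $u_i+2+(k-2)=u_i+k$, which is a double run. The block therefore makes $b+c$ savings, and~\eqref{eq:embed} holds.
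\end{proof}

\subsection{The dominant profile}
For nonnegative reals $y_1,y_2,\ldots$, let $E(y_1,y_2,\ldots)=(\sum_jy_j)\log(\sum_jy_j)-\sum_jy_j\log y_j$, with $0\log0=0$. To each $\xi\in[0,1]$ we associate a real profile. The three terms of~\eqref{eq:sigma} form a probability vector
\begin{equation*}
(\pi_1,\pi_2,\pi_3)=(p\sigma,\ p^2\xi^{m-2}\sigma,\ p^2\xi^{2m-2}\sigma^2).
\end{equation*}
Put $(a,b,c)=k(\pi_1,\pi_2,\pi_3)/(1+\pi_3)$, so that $a+b+2c=k$ and $a>0$. Define $g$ and $h$ by
\begin{equation*}
h=\xi^mg,\qquad g+2h=n-(m+1)k-2(m-1)(b+c).
\end{equation*}
The assumption $n\ge(3m-1)k$ gives $g+2h\ge2(m-1)(a+c)>0$, so $g\ge h\ge0$. Also $a\ge2c$, because $\pi_3/\pi_1=(1-p)\xi^{m-2}\sigma\le1/2$. It follows that
\begin{equation}\label{eq:room}
g\ge2(m-1)c.
\end{equation}

The radius and the entropy of this profile are
\begin{equation*}
\tau(\xi)=k+h+(m-2)b+(2m-2)c,\qquad \Phi(\xi)=mE(a,b,c)+E(g,h).
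\end{equation*}
The function $\tau$ is continuous, and $\tau(0)=k$. At $\xi=1$ we have $(a,b,c)=(2k/5,k/5,k/5)$ and $g=h$, which gives
\begin{equation*}
\tau(1)=n/3+2k/15.
\end{equation*}
For $\xi>0$ we have $E(a,b,c)=-a\log\pi_1-b\log\pi_2-c\log\pi_3$ and $E(g,h)=-g\log p-h\log(p\,\xi^m)$. The definitions also give $m(a+2b+2c)+g+h=n-\tau(\xi)$. Collecting the coefficients of $\log p$, $\log\xi$ and $\log\sigma$, we obtain
\begin{equation}\label{eq:Phi}
\Phi(\xi)=(n-\tau(\xi))\log(1+\xi^m)-m(\tau(\xi)-k)\log\xi-mk\log\sigma_m(\xi).
\end{equation}
At $\xi=0$ the same computation gives $\Phi(0)=-mk\log\sigma_m(0)$.

\subsection{Main theorem: the rate formula}

\begin{theorem}[Rate of the intersection of $m$ deletion balls]\label{thm:main}
Let $m\ge2$ and $1\le k\le r\le n$ be integers, and put $\alpha=r/n$ and $\beta=k/n$. Then
\begin{equation*}
N_r^{(n)}(m,k)\le\tfrac53\,e^{nf_m(\alpha,\beta)}.
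\end{equation*}
If $\beta\le1/(3m-1)$, then also
\begin{equation*}
N_r^{(n)}(m,k)\ge I_r\ge(6r)^{-8m}\,e^{nf_m(\alpha,\beta)}.
\end{equation*}
In particular, in this range $N_r^{(n)}(m,k)=\exp\big(nf_m(\alpha,\beta)+O(m\log n)\big)$, with an absolute implied constant.
\end{theorem}

\begin{proof}
Centers at pairwise Levenshtein distance at least $k$ satisfy $\Delta(X)\ge mk$. For every $\xi\in(0,1]$, Lemma~\ref{lem:upper} with $L=n-r$ and the bound $\varphi\le5/4$ therefore give
\begin{equation*}
K_{n-r}(X)\le\tfrac53\,p^{-(n-r)}\xi^{-mr}\Lambda^{mk}=\tfrac53\,(1+\xi^m)^{n-r}\xi^{-m(r-k)}\sigma^{-mk}.
\end{equation*}
Taking the infimum over $\xi$ proves the upper bound.

Now assume $\beta\le1/(3m-1)$. By Lemma~\ref{lem:dist} it suffices to bound $I_r$. We claim that, for every $\xi\in[0,1]$,
\begin{equation}\label{eq:round}
I_{r'}\ge(6r')^{-8m}e^{\Phi(\xi)},\qquad\text{where } r'=\lceil\tau(\xi)\rceil.
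\end{equation}
To prove this, we round the real profile by setting $b'=\lfloor b\rfloor$, $c'=\lfloor c\rfloor$ and
\begin{align*}
a'&=k-1-b'-2c',\\
h'&=r'-k-(m-2)b'-(2m-2)c',\\
g'&=n-k-m(k-1)-2(m-1)(b'+c')-2h'.
\end{align*}
Then $a'\ge a-1>-1$, so $a'\ge0$. Also $h\le h'\le r'$, and
\begin{equation*}
g'-g=m-2(r'-\tau(\xi))+2(b-b')-2(m-1)(c-c')\ge m-2-2(m-1)\min\{1,c\}.
\end{equation*}
Hence $g'\ge g-m$, and $g'\ge0$ by~\eqref{eq:room}. So Lemma~\ref{lem:count} applies to the rounded profile with radius $r'$.

We use two standard estimates~\cite[Theorem~11.1.3 and Lemma~17.5.1]{ct}. A trinomial coefficient with total $T$ is at least $(T+1)^{-3}e^{E}$, and $\binom{y+z}{z}\ge e^{E(y,z)}/\sqrt{8z}$ for integers $y,z\ge1$. They give
\begin{equation*}
\binom{a'+b'+c'}{a',\,b',\,c'}\ge\frac{e^{E(a',b',c')}}{k^3},\qquad \binom{g'+h'}{h'}\ge\frac{e^{E(g',h')}}{3r'},
\end{equation*}
where the second bound is trivial if $g'h'=0$. The derivative of $E$ in a variable $y$ is $\log(1+S/y)\ge0$, where $S$ is the sum of the other variables. If $S\le r'$, lowering one variable by at most $1$ thus lowers $E$ by at most
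\begin{equation*}
\int_0^1\log(1+r'/y)\,dy\le1+\log(1+r')\le\log(6r').
\end{equation*}
Each of $a,b,c$ is lowered by at most $1$, the variable $g$ is lowered by at most $m$, and $h$ is not lowered. Since $a+b+c\le k\le r'$ and $h\le r'$, we get $mE(a',b',c')+E(g',h')\ge\Phi(\xi)-4m\log(6r')$. The total loss is a factor of at most $k^{3m}\cdot3r'\cdot(6r')^{4m}\le(6r')^{8m}$, which proves~\eqref{eq:round}.

If $k<r<\tau(1)$, choose $\xi\in(0,1)$ with $\tau(\xi)=r$. Comparing~\eqref{eq:Phi} with~\eqref{eq:rate} gives $\Phi(\xi)\ge nf_m(\alpha,\beta)$. If $r=k$, choose $\xi=0$. Then $\Phi(0)\ge nf_m(\beta,\beta)$, as we see by letting $\xi\to0$ in~\eqref{eq:rate}. In both cases~\eqref{eq:round} gives the lower bound.

If $r\ge\tau(1)$, choose $\xi=1$. Then $r'\le r$ and $e^{\Phi(1)}\ge2^{n-r'}$. A prefix of a common subsequence is a common subsequence, so
\begin{equation}\label{eq:sat}
I_r\ge2^{r'-r}I_{r'}\ge(6r)^{-8m}\,2^{n-r}.
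\end{equation}
Taking $\xi=1$ in~\eqref{eq:rate} shows that $2^{n-r}\ge e^{nf_m(\alpha,\beta)}$, which completes the proof.
\end{proof}

\section{Numerical Evaluation and Critical Behavior}
Evaluating $f_m$ requires only a minimization in one variable. Table~\ref{tab:rates} gives rounded values for $\beta=0.1$, where Theorem~\ref{thm:main} is tight for both $m=2$ and $m=3$. For comparison, at $\alpha=0.2$ the bounds~\eqref{eq:pgk} place the two-ball rate between $0.389$ and $0.469$.

\begin{table}[ht]
\centering
\caption{Exponential rates for $\beta=0.1$}
\label{tab:rates}
\begin{tabular}{l|cccc}
$\alpha$ & $0.10$ & $0.15$ & $0.20$ & $0.30$\\ \hline
largest single ball & $0.314$ & $0.396$ & $0.450$ & $0.478$\\
$f_2(\alpha,\beta)$ & $0.139$ & $0.311$ & $0.402$ & $0.469$\\
$f_3(\alpha,\beta)$ & $0$ & $0.270$ & $0.384$ & $0.468$
\end{tabular}
\end{table}

In the table, the gain from a second candidate is largest at $\alpha=\beta$ and shrinks as $\alpha$ grows. The next result identifies a threshold that does not depend on $m$.

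\begin{corollary}[Gain from a longer list]
Let $m\ge2$ and $0<\beta\le1/(3m-1)$, and put $\alpha^\star=1/3+2\beta/15$.
\begin{enumerate}
\item[(i)] If $\beta<\alpha<\alpha^\star$, then $f_{m+1}(\alpha,\beta)<f_m(\alpha,\beta)<(1-\alpha)\log2$. Hence $N_{\alpha n}^{(n)}(m+1,\beta n)$ is exponentially smaller than $N_{\alpha n}^{(n)}(m,\beta n)$.
\item[(ii)] If $\alpha^\star\le\alpha\le1$, then $(6r)^{-8m}2^{n-r}\le N_r^{(n)}(m,k)\le2^{n-r}$ for $r=\alpha n$ and $k=\beta n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (ii) follows from~\eqref{eq:sat}, since $\tau(1)=\alpha^\star n$. For (i), substitute $\xi=e^{-y/m}$, so that $p=1/(1+e^{-y})$ does not depend on $m$. Put $\gamma_m=-\log\sigma_m(e^{-y/m})\ge0$. Then $f_m=\inf_{y\ge0}\Psi_m(y)$, where
\begin{equation*}
\Psi_m(y)=(1-\alpha)\log(1+e^{-y})+(\alpha-\beta)y+\beta m\gamma_m .
\end{equation*}
Equation~\eqref{eq:sigma} becomes $\psi(\gamma_m)=2y/m$, with
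\begin{equation*}
\psi(\gamma)=\log\frac{e^\gamma-p}{1-p}-\log\big(p+(1-p)e^{-\gamma}\big).
\end{equation*}
The function $\psi$ is strictly increasing and strictly concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi'(0)=1/(1-p)+1-p$. For fixed $y>0$, both $\gamma_m$ and $m\gamma_m=2y\,\gamma_m/\psi(\gamma_m)$ are therefore strictly decreasing in $m$. Thus $\Psi_{m+1}(y)<\Psi_m(y)$.

As $y\to0$, we have $p\to1/2$ and $\gamma_m\to0$, so $\psi(\gamma_m)/\gamma_m\to5/2$. This gives
\begin{equation*}
\Psi_m'(0)=-\frac{1-\alpha}2+\alpha-\beta+\frac{4\beta}5=\frac32(\alpha-\alpha^\star)<0.
\end{equation*}
Also $\Psi_m(y)\to\infty$ as $y\to\infty$, because $\alpha>\beta$. So $\Psi_m$ attains its minimum at some $y>0$, and
\begin{equation*}
f_{m+1}\le\Psi_{m+1}(y)<\Psi_m(y)=f_m<\Psi_m(0)=(1-\alpha)\log2.
\end{equation*}
The last statement of (i) follows from the upper bound of Theorem~\ref{thm:main} for $m+1$ balls and its lower bound for $m$ balls.
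\end{proof}

We finally consider the critical window $r=k+C$, where $C\ge0$ is a fixed integer. For $k=\beta n$ with $0<\beta\le1/5$ and large $n$, inequality~\eqref{eq:pgk} shows that two balls can share at least $\binom{2k}{k}$ words. With a third ball the intersection is only polynomial. Vu et al.~\cite{vwv} state the bound $O(n^{3C})$ in the corresponding window for three Hamming balls. The same exponent appears for deletions, and it is exact.

\begin{corollary}[Critical window]
Let $m\ge3$. For all $k\ge1$ and $C\ge0$ with $k+C\le n$,
\begin{equation*}
N_{k+C}^{(n)}(m,k)\le2e^{m+1}\,n^{mC/(m-2)}.
\end{equation*}
If $m-2$ divides $C$ and $k=\beta n$ with $0<\beta\le1/(3m-1)$, this order is attained as $n\to\infty$ with $m$, $C$ and $\beta$ fixed. In particular, $N_{k+C}^{(n)}(3,k)=\Theta(n^{3C})$ for $0<\beta\le1/8$.
\end{corollary}

\begin{proof}
Take $\xi=n^{-1/(m-2)}$ in~\eqref{eq:rate}. Then $(1+\xi^m)^{n}\le e$, and Lemma~\ref{lem:weights} gives $\sigma^{-mk}\le(1+1/n)^{mk}\le e^m$. The upper bound now follows from Theorem~\ref{thm:main}. For the lower bound, apply Lemma~\ref{lem:count} with $b=C/(m-2)$ and $c=h=0$. The resulting values of $a$ and $g$ are nonnegative once $k>b$, and we get $I_{k+C}\ge\binom{k-1}{b}^m=\Omega(n^{mb})$.
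\end{proof}

Our results do not determine the rate for $\beta>1/(3m-1)$, where the blocks of double runs no longer fit with the spacing used in Lemma~\ref{lem:dist}. They also do not cover larger alphabets, since the potential in Lemma~\ref{lem:step} is specific to two symbols.

\end{document}
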